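\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the Stability of the Least Noisy Unit-Jump Population Process with a Given Mean-Field Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Lipschitz vector field is the mean-field limit of many population processes that change one coordinate by one unit at a time. The least noisy of them moves each coordinate only in the direction of its drift. We study this process near equilibria. At a hyperbolic sink its fluctuations are $O(1/n)$, where $n$ is the system size. The pathwise mean-field limit holds uniformly on the infinite time interval, at every hyperbolic sink with Jacobian $A$, if and only if $A$ has negative diagonal and the Gauss--Seidel iteration for $A$ converges in every order of updates. We then consider equilibria off the lattice with one pair of imaginary eigenvalues, the others stable, and a generic left eigenvector. For linear fields we obtain an explicit criterion for recurrence, which in the plane reads $A_{11}^2\ge\det A$. At a supercritical Hopf bifurcation the amplitude has order $n^{-1/3}$, in place of the usual $n^{-1/4}$. Its limit is a squared Bessel process with an added cubic drift and an explicit dimension between $1$ and $4$.
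\end{abstract}

\section{Introduction}
Since the work of Kurtz \cite{Kurtz}, \cite[Chapter 11]{EK}, differential equations have served as rigorous approximations of large populations over bounded time intervals. The approximation can also be read backwards. One starts from a differential equation and designs a population that follows it, as is done in molecular computing \cite{Plesa}. The equation fixes only the difference between the rates of gain and loss, so the designer has a choice.

Lu, Squillante and Wu \cite{LSW} extend the theorem of Kurtz to time-varying rates, and in their Section~3.3 they propose two such designs for a vector field $F$. The first writes each component $F_i$ as a gain rate minus a loss rate. The second, offered for cases where such a splitting is inconvenient, moves coordinate $i$ in the direction $\sgn F_i$ at a rate proportional to $|F_i|$. They simulate the first and do not analyze the second, which we call the \emph{sign process}. It has the least noise among all designs that change one coordinate by one unit, and this noise vanishes at every equilibrium. We ask how much of the stability of the differential equation it inherits. In particular, can it follow the mean-field trajectory forever?

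The usual theory suggests that it cannot. At a sink with nondegenerate noise, a population of size $n$ has Gaussian fluctuations of order $n^{-1/2}$ for a long time and eventually escapes \cite{Barbour,BP,Prodhomme}. The known steady-state bounds of order $1/n$ concern the bias or the mean-square error \cite{Gast,Ying}. At a bifurcation the fluctuations grow to order $n^{-1/4}$; see \cite{Dawson}, and \cite{DT} for the Hopf case. Vanishing rates are familiar at extinction states, where they lead to branching processes \cite{BHKK}. Our equilibria are interior and are usually not lattice points, so the process never comes to rest. The sign process is also the upwind chain of numerical analysis \cite{KD,DL,FJK}, whose error over a bounded time interval has order $n^{-1/2}$. We do not know of earlier work on the questions treated here.

We begin with hyperbolic sinks, where a Lyapunov function shows that the fluctuations themselves are $O(1/n)$. Our first main result concerns the infinite horizon. Suppose that the Jacobian $A$ has negative diagonal and that the Gauss--Seidel iteration for $Ax=0$ converges in every order of updates. Then the almost sure limit of \cite{EK,LSW} holds uniformly over all $t\ge0$ along trajectories that tend to the sink, even for time-varying fields that settle down. This covers the hyperbolic sinks of gradient and cooperative systems. For every other stable $A$, the statement fails for almost every affine field with that Jacobian, under every time-homogeneous unit-jump design. The matrix condition is related to the condition of Dupuis and Ishii \cite{DI} for Lipschitz continuity of the Skorokhod map. The link between their condition and products of projections is known \cite{KV}, as is the general theory of convergent products \cite{BW,VEB}. Our contribution is to show that this condition decides the infinite-horizon mean-field limit.

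We next consider equilibria with one pair of imaginary eigenvalues and all other eigenvalues stable. We assume that the equilibrium stays away from the lattice and that the corresponding left eigenvector has no zero entry. For a linear field we find one explicit number whose sign decides between recurrence and escape to infinity, including the critical case. The same number determines the Bessel dimension of the limiting amplitude at a supercritical Hopf bifurcation, on the scale $n^{-1/3}$ and with a slowly varying parameter. The proofs use Lamperti's Lyapunov functions \cite{Lamperti} and perturbed test functions \cite{Kushner}. A competition between radial and tangential noise also governs the zero-drift walks of \cite{GMMW}, and averaging over the phase at a Hopf point appears in \cite{DT}.

Section~\ref{sec:sink} defines the process and treats sinks. Section~\ref{sec:center} treats centers and Hopf bifurcations, and is followed by a short conclusion. Appendix~\ref{app:lemmas} proves three lemmas, and Appendix~\ref{app:classical} states the classical results that we use.

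\section{The Sign Process near a Sink}\label{sec:sink}
We define the model, bound its fluctuations, and then determine when the mean-field limit extends to the infinite horizon. Throughout, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

\subsection{Mathematical Model}
Let $F_t:\R^d\to\R^d$ be continuous in $t$ and Lipschitz in $x$, uniformly in $t$. A \emph{realization} of $F_t$ is a sequence of Markov processes $Z_n$ on $n^{-1}\Z^d$ with transitions
\[
x\to x\pm e_i/n\quad\text{at rate}\quad n\beta^\pm_{t,i}(x),\qquad\text{where}\quad \beta^+_{t,i}-\beta^-_{t,i}=F_{t,i}.
\]
The functions $\beta^\pm_{t,i}$ are nonnegative and have the same regularity as $F_t$. Initial states are deterministic. On bounded time intervals $Z_n$ converges to the solution $Z$ of $\dot Z=F_t(Z)$; see Theorem~\ref{thm:kurtz}.

The \emph{sign process} is the realization with $\beta^\pm_{t,i}=\max(\pm F_{t,i},0)$. It is the second procedure of \cite[Section 3.3]{LSW}, on the mean-field time scale and with the reservoir class omitted. Every realization satisfies $\beta^\pm_{t,i}\ge\max(\pm F_{t,i},0)$, so the sign process has the smallest infinitesimal variance in each coordinate. Call a nonempty set of states \emph{closed} if no transition of positive rate leaves it. A set that is closed for some realization is then closed for the sign process.

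Let $F$ be an autonomous field that is $C^1$ near a zero $x^*$, and put $A=DF(x^*)$. For the sign process, $K_n=n(Z_n-x^*)$ lives on the shifted lattice $\Z^d-nx^*$. With $F^n(k)=nF(x^*+k/n)$, its generator is
\begin{equation}\label{eq:gen}
\cL_nf(k)=\sum_i|F^n_i(k)|\big[f(k+\sgn F_i^n(k)\,e_i)-f(k)\big]
=F^n\cdot\nabla f(k)+\frac12\sum_i|F_i^n(k)|\,\partial_i^2f(k^{(i)}),
\end{equation}
where the second form holds for $f\in C^2$ and suitable points with $|k^{(i)}-k|\le1$. Since $F^n(k)\to Ak$ locally uniformly, we also consider the \emph{linear chain} $K$ on a lattice $\theta+\Z^d$. Its generator $\cL$ is \eqref{eq:gen} with $Ak$ in place of $F^n(k)$. All these processes have rates of at most linear growth, so they do not explode and have finite moments.

\subsection{Size of the Fluctuations}
We call $x^*$ a \emph{sink} if all eigenvalues of $A$ have negative real part. Let $\tau_r$ be the first time that $|K_n|\ge r$.

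\begin{theorem}\label{thm:sink}
Let $x^*$ be a sink and suppose that $K_n(0)$ is bounded. There is $\rho_0>0$ such that the sign process satisfies, for all $t\ge0$ and $0\le r\le\rho_0n$,
\[
\pr\big(|K_n(t)|\ge r,\ \tau_{\rho_0n}>t\big)\le Ce^{-cr},\qquad \pr(\tau_r\le t)\le C(1+t)e^{-cr}.
\]
\end{theorem}
\begin{proof}
Let $Q$ be the positive definite quadratic form with $\nabla Q(k)\cdot Ak=-|k|^2$, and put $m=(1+Q)^{1/2}$. Choose $\rho_0$ so that $F^n\cdot\nabla Q\le-|k|^2/2$ for $|k|\le\rho_0n$. We have $|F^n|\le Cm$, $|\nabla m|\le C$ and $|\nabla^2m|\le C/m$. Hence \eqref{eq:gen} gives
\begin{equation}\label{eq:drift}
\cL_nm\le-cm+C\qquad\text{for }|k|\le\rho_0n.
\end{equation}
For $V=e^{sm}$ with $0<s\le1$, it gives $\cL_nV\le V(-csm+Cs^2m+Cs)$. If $s$ is small, this is at most $-V+C$. By Dynkin's formula, $\ex[V(K_n(t));\tau_{\rho_0n}>t]\le C$ and $\ex V(K_n(t\wedge\tau_r))\le C(1+t)$. Markov's inequality completes the proof.
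\end{proof}

\subsection{Mean-Field Limit on the Infinite Horizon}
We now ask when
\begin{equation}\label{eq:forever}
\lim_{n\to\infty}\ \sup_{t\ge0}|Z_n(t)-Z(t)|=0 .
\end{equation}
The following observation explains why this is a question about equilibria and about vanishing noise.

\begin{proposition}
Suppose that a time-homogeneous realization satisfies \eqref{eq:forever} in probability and that $Z$ is bounded. Then $Z(t)$ converges to a point at which all the rates $\beta_i^\pm$ vanish.
\end{proposition}
\begin{proof}
Fix $\gamma>0$. For large $n$, with positive probability $Z_n$ stays within $\gamma$ of $Z$ forever and enters some fixed finite closed communicating class $\cC$. Suppose that $Z(t_j)\to x$, where $t_{j+1}\ge t_j+1$. Transition probabilities within $\cC$ over times at least $1$ are bounded below. Hence each state of $\cC$ is occupied at infinitely many $t_j$, and $\cC$ lies within $\gamma$ of $x$. Since $\gamma$ is arbitrary, $Z$ has only one limit point $x$. If $\beta_i^+(x)>0$ and $\gamma$ is small, the process can leave $\cC$ from a state with maximal $i$th coordinate, which is impossible. The same argument applies to $\beta_i^-$.
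\end{proof}

If $A_{ii}<0$, define the Gauss--Seidel step
\[
G_ix=x+\frac{(Ax)_i}{|A_{ii}|}\,e_i ,
\]
which changes $x_i$ so as to solve the equation $(Ax)_i=0$. We call $A$ \emph{convergent} if all $A_{ii}<0$ and $G_{i_m}\cdots G_{i_1}x$ converges as $m\to\infty$, for every $x$ and every sequence of indices. We call $A$ \emph{divergent} if some $A_{ii}\ge0$ or the set of finite products of the $G_i$ is unbounded. Recall that $A$ is irreducible if the directed graph of its nonzero off-diagonal entries is strongly connected.

\begin{theorem}\label{thm:forever}
Let $x^*$ be a sink of $F$ with Jacobian $A$.
\begin{enumerate}
\item Let $A$ be convergent. Suppose that $F_t\to F$ uniformly near $x^*$ and $Z(t)\to x^*$ as $t\to\infty$, and that $Z_n(0)\to Z(0)$. Then the sign process of $F_t$ satisfies \eqref{eq:forever} almost surely.

If also $F_t=F$ and $|Z_n(0)-Z(0)|=O(n^{-1/2})$, then $\sqrt n\sup_{t\ge0}|Z_n(t)-Z(t)|$ is tight. In this case, almost surely, $\limsup_{t\to\infty}|Z_n(t)-x^*|\le C/n$ for all large $n$.

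\item Suppose that $A$ is not convergent. For Lebesgue-almost every $x^*$, every time-homogeneous realization of $F(x)=A(x-x^*)$ is almost surely unbounded, for every $n$ and every initial state.

\item Let $A$ be divergent and irreducible. There is $\rho_1>0$ such that, for all large $n$, every time-homogeneous realization of $F$ almost surely either leaves the ball $\{|x-x^*|<\rho_1\}$ or is absorbed at $x^*$. Absorption requires $nx^*\in\Z^d$. Given $\theta_0>0$, the sign process satisfies
\[
\ex\,\tau_r\le e^{Cr},\qquad 1\le r\le\rho_1n,
\]
for all large $n$ with $\dist(nx^*,\Z^d)\ge\theta_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part 1.} By Lemma~\ref{lem:matrix} there are a compact convex neighborhood $B$ of $0$ and a number $\delta>0$ such that
\begin{equation}\label{eq:B}
G_iB+[-\delta,\delta]\,e_i\subset B,\qquad i=1,\dots,d.
\end{equation}
Suppose that $\rho\ge2/(n\delta)$ and that
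\begin{equation}\label{eq:close}
|F_{t,i}(x^*+x)-(Ax)_i|\le\tfrac12\rho\delta|A_{ii}|\qquad\text{for all }i,\ x\in\rho B,\ t\ge T.
\end{equation}
We claim that the sign process cannot leave $x^*+\rho B$ after time $T$. Let $x\in\rho B$ and $F_{t,i}(x^*+x)>0$. By \eqref{eq:close}, $G_ix+\rho\delta e_i=x+se_i$ with $s\ge\rho\delta/2\ge1/n$. This point is in $\rho B$ by \eqref{eq:B}, so $x+e_i/n\in\rho B$ by convexity. Downward jumps are treated in the same way, and the claim follows.

For every small $\rho$ we can choose $T$ so that \eqref{eq:close} holds and $Z(t)\in x^*+\frac12\rho B$ for $t\ge T$. By Theorem~\ref{thm:kurtz}, almost surely $Z_n\to Z$ uniformly on $[0,T]$. For large $n$, both paths therefore remain in $x^*+\rho B$ after time $T$. Letting $\rho\to0$ proves \eqref{eq:forever}.

Now let $F_t=F$, so that \eqref{eq:close} holds for all small $\rho$ and all $t$. Fix a small $\rho$ and $T$ as above. The inequalities of Doob and Gronwall show that $\sqrt n\sup_{t\le T}|Z_n-Z|$ is tight. We condition on the past at time $T$, on the event $Z_n(T)\in x^*+\rho B$. Then \eqref{eq:drift} applies at all later times, so $K_n$ almost surely reaches a bounded set that does not depend on $n$. The claim, with a radius $C/n$, gives the bound on the limit superior.

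Inequality \eqref{eq:drift} also gives $\ex|K_n(T+t)|\le C(ne^{-ct}+1)$. Let $M$ be the martingale part of $Z_n(T+\cdot)$. By Doob's inequality,
\[
\ex\sup_{t\le n}|M(t)|^2\le Cn^{-2}\int_0^n\ex|K_n(T+t)|\,dt\le C/n.
\]
The function $\xi(t)=Z_n(T+t)-Z(T+t)-M(t)$ satisfies $\dot\xi=A(t)(\xi+M)$, where $A(t)$ is an average of Jacobians close to $A$. Hence $\frac{d}{dt}Q(\xi)\le-|\xi|^2/2+C|\xi||M|$, and $\sup_{t\le n}|\xi|\le C(|\xi(0)|+\sup_{t\le n}|M|)$. After time $T+n$, the claim keeps $Z_n$ within $C(1+|K_n(T+n)|)/n$ of $x^*$, while $|Z-x^*|\le Ce^{-cn}$. These bounds prove tightness.

\emph{Part 2.} For almost every $x^*$, no component of $A(x-x^*)$ vanishes at a rational point $x$. A realization that is bounded with positive probability has a finite closed set. This set is closed for the sign process, whose rescaling $K_n$ is a linear chain. Lemma~\ref{lem:matrix} then shows that $A$ is convergent, a contradiction.

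\emph{Part 3.} Let $\cG$ be the semigroup generated by the invertible maps
\[
G_i(t)x=\exp(te_ie_i^{\top}A)\,x=x+\phi_i(t)(Ax)_ie_i,\qquad \phi_i(t)=\int_0^te^{A_{ii}s}ds,\quad t\ge0.
\]
If $A_{ii}\ge0$ then $G_i(t)$ is unbounded in $t$, and otherwise $G_i(t)\to G_i$. Thus $\cG$ is unbounded. The vectors with bounded orbit form a proper invariant subspace. An invariant subspace that contains a vector $x$ with $(Ax)_i\ne0$ contains $e_i$. Since $A$ is invertible and irreducible, a nonzero invariant subspace is all of $\R^d$. Every nonzero vector therefore has an unbounded orbit. We draw two consequences.

First, a linear chain has no finite closed set $S$ other than $\{0\}$. Indeed, $S$ is also closed for the chain that makes only the jumps in coordinate $i$. Started at $k$, that chain has mean $G_i(t)k$. So $\conv S$ is invariant under $\cG$, and its points have bounded orbits.

Second, by compactness of the sphere, there are finitely many elements of $\cG$ such that each $k$ satisfies $|\Pi k|\ge3|k|$ for one of them, $\Pi$. Write each as a product of factors $G_i(t)$. We let $K_n$ imitate these factors one at a time. Fix a small $\gamma>0$. At a state $k$ with $|(Ak)_i|\le\gamma|k|$, we skip the factor. Otherwise we require the next $\lfloor\phi_i(t)|(Ak)_i|\rfloor$ jumps to equal $\sgn(Ak)_i\,e_i$. At the states $k'$ so visited, $(Ak')_i$ keeps its sign and has modulus at least $c\gamma|k|$. If $|k|/n$ is small, each of these jumps has probability at least $c\gamma$. In both cases we end within $C\gamma|k|+1$ of $G_i(t)k$.

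Choose $\gamma$ small, then $L$ large and $\rho_1$ small. For $L\le|k|\le\rho_1n$, all intermediate states have norm comparable to $|k|$, and the accumulated error is at most $|k|$. The norm thus doubles within $C|k|$ jumps with probability at least $e^{-C|k|}$. By iteration, from any state with $L\le|k|<r\le\rho_1n$,
\begin{equation}\label{eq:escape}
\pr(\tau_r\text{ occurs within }Cr\text{ jumps})\ge e^{-Cr}.
\end{equation}

A realization that stays in the ball forever enters a closed class there. In the coordinate $k$, this class lies in $\{|k|<L\}$ by \eqref{eq:escape}. Unless it is $\{0\}$, it has at least two points, because $x^*$ is the only zero of $F$ in the ball. Suppose that such a class exists for infinitely many $n$. Along a subsequence these classes are converging translates of one finite set. The limit is closed for a linear chain, because every transition of positive rate in that chain is a transition of $K_n$ for large $n$. This contradicts the first consequence.

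Finally, the first consequence shows that the linear chain can reach $\{|k|>L\}$ from every $k\ne0$. The path that does so is also available to $K_n$, for large $n$ and nearby starting points, with probability bounded below. By compactness of $\{\theta_0\le|k|\le L\}$, \eqref{eq:escape} extends to all states with $|k|<r$ when $\dist(nx^*,\Z^d)\ge\theta_0$. The expected number of jumps up to $\tau_r$ is then at most $Cre^{Cr}$. The total jump rate is at least $c\theta_0$, which gives the bound on $\ex\,\tau_r$.
\end{proof}

Parts 1 and 2 show that convergence of $A$ is exactly the condition on the Jacobian that guarantees \eqref{eq:forever}. For the sign process in the last assertion of Part 3, Theorem~\ref{thm:sink} supplies the matching lower bound: from a bounded $K_n(0)$, the quantity $\log\ex\,\tau_r$ has order $r$ when $r$ is large and $r/n$ is small. Condition \eqref{eq:B} is a form of the Dupuis--Ishii condition \cite{DI} for the orthant with reflection matrix $-A$, although we do not use this fact.

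\subsection{Special Cases}
At a sink of a gradient system, $-A$ is symmetric and positive definite. The $G_i$ are orthogonal projections for the inner product that it defines, so $A$ is convergent by Theorem~\ref{thm:AA}.

At a sink of a cooperative system, the off-diagonal entries of $A$ are nonnegative. The vector $h=\int_0^\infty e^{tA}\mathbf 1\,dt$ is positive and satisfies $Ah=-\mathbf 1$. The box $\prod_i[-h_i,h_i]$ then satisfies \eqref{eq:B}, so $A$ is convergent. This includes every scalar sink, such as the endemic state of the viral-propagation equation in \cite{LSW}.

For a planar sink with negative diagonal, the eigenvalues of $G_2G_1$ are $0$ and $A_{12}A_{21}/(A_{11}A_{22})$. It follows that a planar sink is convergent if and only if
\[
|A_{12}A_{21}|<A_{11}A_{22}.
\]
Under the reverse strict inequality it is divergent and irreducible.

The example in \cite{LSW} is the Lorenz system $\dot x=10(y-x)$, $\dot y=bx-y-xz$, $\dot z=xy-\frac83z$, with $b=28$. For $1<b<470/19$ its two nonzero equilibria are sinks with irreducible Jacobians, and $|A_{23}A_{32}|/(A_{22}A_{33})=b-1$. Part 3 therefore applies to both sinks when $2<b<470/19$.

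\section{The Sign Process near a Center}\label{sec:center}
We now let the equilibrium lose its stability through a pair of imaginary eigenvalues. The linear flow then preserves the amplitude of oscillation, and the noise determines what happens to it.

\subsection{Model}
Throughout this section, $A$ has simple eigenvalues $\pm\ii\omega$ with $\omega>0$, and its other eigenvalues have negative real part. Choose $v,w\in\mathbb C^d$ with $Av=\ii\omega v$, $w^\top A=\ii\omega w^\top$ and $w^\top v=1$. We assume that $w_j\ne0$ for all $j$, which is automatic for $d=2$. Define
\[
\kappa=\sum_j|v_j||w_j|^2,\qquad
\chi=\frac1\kappa\sum_j|v_j||w_j|^2\cos\big(2\arg(v_jw_j)\big)\in[-1,1],
\]
where terms with $v_j=0$ are omitted, and put
\begin{equation}\label{eq:ab}
\bar a=\frac{2\omega\kappa}{3\pi}(3-\chi),\qquad \bar b=\frac{2\omega\kappa}{3\pi}(3+\chi).
\end{equation}

We use the coordinates $\zeta=w^\top k=|\zeta|e^{\ii\varphi}$ and $y=y(k)=k-2\re(\zeta v)$. Thus $y$ is the projection of $k$ onto the stable subspace, and $\{y=0\}$ is the center plane. Let $Q=Q(y)$ now be the positive definite form on the stable subspace with $\nabla Q\cdot Ay=-|y|^2$. The function
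\[
N(k)=(|\zeta|^4+Q^2)^{1/4}
\]
is smooth away from $0$ and comparable to $|k|$, and
\begin{equation}\label{eq:flowN}
\nabla N\cdot Ak=-\frac{Q|y|^2}{2N^3}.
\end{equation}

Call $h$ an \emph{angular function} if it is homogeneous of degree $0$ and Lipschitz on the unit sphere. Its \emph{mean} $\bar h$ is its average over $\varphi$ on the center plane. The noise acts on $N$ through the angular functions
\[
a(k)=\frac1N\sum_j|(Ak)_j|\,(\partial_jN)^2,\qquad b(k)=\sum_j|(Ak)_j|\,\partial_j^2N.
\]
Their means are the numbers in \eqref{eq:ab}. To see this, put $\psi_j=\varphi+\arg v_j$ and $\alpha_j=\arg(v_jw_j)$. On the center plane,
\[
|(Ak)_j|=2\omega N|v_j||\sin\psi_j|,\qquad \partial_jN=|w_j|\cos(\psi_j-\alpha_j),\qquad \partial_j^2N=\frac{|w_j|^2}{N}\sin^2(\psi_j-\alpha_j).
\]
The averages of $|\sin\psi|$, $|\sin\psi|\cos2\psi$ and $|\sin\psi|\sin2\psi$ are $2/\pi$, $-2/(3\pi)$ and $0$, and \eqref{eq:ab} follows.

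\subsection{Recurrence of the Linear Chain}
We exclude $\theta\in\Z^d$, for which the origin is an absorbing state.

\begin{theorem}\label{thm:rec}
Let $A$ be as above and let $\theta\notin\Z^d$. The linear chain on $\theta+\Z^d$ has no stationary distribution, and the following hold from every initial state.
\begin{enumerate}
\item If $\chi\le0$, then almost surely $K$ visits a fixed finite set at arbitrarily large times.
\item If $\chi>0$, then almost surely $|K(t)|\to\infty$.
\end{enumerate}
For $d=2$, the first case occurs if and only if $A_{11}^2\ge\det A$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:null} shows that there is no stationary distribution. Let $u_a$ and $u_b$ be the correctors of $a$ and $b$ from Lemma~\ref{lem:corr}. Let $g(s)$ be $\log\log s$ or $s^{-\gamma}$, so that $|g^{(m)}(s)|\le C_m|g'(s)|s^{1-m}$ for $m\ge1$ and large $s$. For large $N$, \eqref{eq:gen} gives
\[
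\cL[g(N)]=g'\,\nabla N\cdot Ak+\tfrac12(Ng''a+g'b)+O(|g'|/N).
\]
Define $f=g(N)+\frac12\big(Ng''(N)u_a+g'(N)u_b\big)$. The gradient of the added term has local Lipschitz constant $O(|g'|/N^2)$. Lemma~\ref{lem:corr} therefore yields
\begin{equation}\label{eq:Lf}
\cL f=g'\big(1+O(1/N)\big)\nabla N\cdot Ak+\tfrac12(\bar aNg''+\bar bg')+O\Big(|g'|\,\frac{1+|y|}{N}\Big).
\end{equation}

Suppose that $\chi\le0$, so that $\bar b\le\bar a$. Take $g=\log\log$, for which $Ng''=-g'(1+1/\log N)$. By \eqref{eq:flowN} and \eqref{eq:Lf},
\[
\frac{\cL f}{g'}\le-\frac{c|y|^4}{N^3}+C\,\frac{1+|y|}{N}-\frac{\bar a}{2\log N}\le CN^{-1/3}-\frac{\bar a}{2\log N}.
\]
Thus $\cL f\le0$ outside a finite set, and $f\to\infty$ as $|k|\to\infty$. By optional stopping, the chain reaches this set almost surely from every state. This proves the first case.

Suppose that $\chi>0$. Take $g(s)=s^{-\gamma}$ with $0<\gamma<\bar b/\bar a-1$, and note that $\gamma<1$. The first term in \eqref{eq:Lf} is now nonnegative. We compensate for it with $q=Q^2/N^4$, which satisfies
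\[
\cL q=-2(1-q)\frac{Q|y|^2}{N^4}+O\Big(\frac{1+|y|^2}{N^3}\Big).
\]
Write $s=|y|/N$. If $L$ is large, then on the set $\mathcal U=\{N>L,\ q<1/2\}$,
\[
\cL(f+q)\le-cN^{-1-\gamma}-cs^4+C\big(sN^{-1-\gamma}+s^2N^{-1}+N^{-2}\big)\le-c'N^{-1-\gamma},
\]
where the last step is Young's inequality. So $f+q$ is a positive supermartingale until the chain leaves $\mathcal U$, and at the exit it is at least $L^{-\gamma}/2$. From a state with $|\zeta|^2>M(1+Q)$, where $M$ is large, the chain therefore stays in $\mathcal U$ forever with probability at least $1/2$. The strict inequality shows that, before leaving $\mathcal U$, it spends finite expected time in each finite set. Hence it tends to infinity with probability at least $1/2$. By Lemma~\ref{lem:null}, such a starting state can be reached from every state. No state is recurrent, and the second case follows.

For $d=2$ we have $A_{22}=-A_{11}$, $\omega^2=\det A$ and $vw^\top=(A+\ii\omega I)/(2\ii\omega)$. Hence $v_jw_j=\frac12-\ii A_{jj}/(2\omega)$ and
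\[
\chi=\frac{\det A-A_{11}^2}{\det A+A_{11}^2}.\qedhere
\]
\end{proof}

For example, the matrices $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1&-2\\1&-1\end{smallmatrix}\right)$ describe the same harmonic oscillator in different coordinates. The first chain escapes to infinity and the second is recurrent.

\subsection{Hopf Bifurcation with a Time-Varying Parameter}
Let $F(x,\mu)$ be a smooth family with $F(x^*,\mu)=0$ and $D_xF(x^*,0)=A$. Put $A'=\partial_\mu D_xF(x^*,0)$. The number $\bar p=\re(w^\top A'v)$ is the speed at which the eigenvalue crosses the imaginary axis. Let $\hat\zeta$ and $c_1$ be the normal form coordinate and the cubic coefficient of $F(\cdot,0)$ from Theorem~\ref{thm:nf}, and put $\ell=\re c_1$. The supercritical case is $\ell<0$.

Given a continuous function $\eta$, let $Z_n$ be the sign process of the time-varying field
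\[
F\big(x,\ n^{-2/3}\eta(n^{-2/3}t)\big).
\]

\begin{theorem}\label{thm:hopf}
Let $A$ be as above and let $\ell\le0$. Let $n\to\infty$ along a sequence on which $\dist(nx^*,\Z^d)$ is bounded away from $0$. Suppose that $n^{1/3}(Z_n(0)-x^*)\to2\re(\zeta_0v)$ for some $\zeta_0\in\mathbb C$. Then the amplitude
\[
n^{1/3}\big|w^\top\big(Z_n(n^{2/3}t)-x^*\big)\big|,\qquad t\ge0,
\]
converges in distribution in $D([0,\infty),\R)$ to the nonnegative solution of
\begin{equation}\label{eq:sde}
dR=\Big(\frac{\bar b}{2}+\bar p\,\eta(t)R+\ell R^3\Big)dt+\sqrt{\bar aR}\,dW,\qquad R(0)=|\zeta_0|,
\end{equation}
where $W$ is a standard Brownian motion. The stable component $n^{1/3}y(Z_n(n^{2/3}t)-x^*)$ tends to $0$ in probability, uniformly on bounded time intervals.
\end{theorem}
\begin{proof}
Put $\e=n^{-2/3}$ and $K_n=n(Z_n-x^*)$. Define $F^n$ and $\cL_n$ as in \eqref{eq:gen}, now depending on time. Let
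\[
\zeta_n(k)=n\hat\zeta(k/n),\qquad N_n=(1+|\zeta_n|^4+Q^2)^{1/4},\qquad X_n(t)=\e N_n(K_n(t/\e)).
\]
Fix $T$ and $\Lambda>|\zeta_0|$. Let $\sigma$ be the minimum of $T$ and the first time that $X_n\ge\Lambda$. Constants may depend on $T$ and $\Lambda$. Up to time $\sigma$ we have $c\le|k|\le C/\e$, and so $|k|/n\le C\e^{1/2}$. In this region $N_n$ is comparable to $|k|$, and $|\nabla^mN_n|\le CN_n^{1-m}$ for $m\le3$. Moreover,
\begin{equation}\label{eq:approx}
F^n=Ak+O(\e^{1/2}|k|),\qquad |\nabla^m(N_n-N)|\le CN_n^{1-m}(\e^{1/2}+N_n^{-1})\quad(0\le m\le2).
\end{equation}
Call a sequence of functions $h_n(t,k)$ \emph{negligible} if $\ex\int_0^\sigma|h_n(t,K_n(t/\e))|\,dt\to0$.

\emph{Step 1: $1/N_n$ is negligible.} It suffices to treat the indicator of $\{|k|\le L\}$ for each fixed $L$. By passing to subsequences, we may assume that the lattices converge to $\theta+\Z^d$ with $\theta\notin\Z^d$. Let $\gamma>0$. The linear chain has no stationary distribution, so its transition probabilities tend to $0$. Choose $S$ so that, from every state of $\{|k|\le L+1\}$, it spends expected time at most $\gamma S$ in that set during $[0,S]$.

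The rates of $K_n$ converge on bounded sets, uniformly over the times considered. For large $n$, the expected time that $K_n$ spends in $\{|k|\le L\}$, during an interval of length $S$ that begins with a visit, is therefore at most $2\gamma S$. At most $T/(\e S)+1$ successive intervals of this kind cover all visits before time $T/\e$. The expected integral is thus at most $2\gamma(T+\e S)$, and $\gamma$ is arbitrary.

\emph{Step 2: the stable component is small.} Since $\e^3=n^{-2}$, Theorem~\ref{thm:nf} gives
\[
F^n\cdot\nabla\zeta_n=(\ii\omega+c_1\e^3|\zeta_n|^2)\zeta_n+\e\eta(t)\,w^\top A'k+O(\e^{3/2}|k|).
\]
Write $F^n\cdot\nabla N_n=I_n+J_n$, where
\[
I_n=\frac{|\zeta_n|^2\re(\overline{\zeta_n}\,F^n\cdot\nabla\zeta_n)}{N_n^3},\qquad J_n=\frac{Q\,F^n\cdot\nabla Q}{2N_n^3}.
\]
The rotation does not contribute to $I_n$, so $|I_n|\le C\e N_n$. Put $D_n=|y|^4/N_n^3$. From $F^n\cdot\nabla Q=-|y|^2+O(\e^{1/2}|y|N_n)$ and Young's inequality we obtain
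\[
-CD_n-C\e\le J_n\le-cD_n+C\e.
\]
For $V_n=Q^2/N_n^3$ we have
\[
F^n\cdot\nabla V_n=\Big(4-\frac{3Q^2}{N_n^4}\Big)J_n-\frac{3Q^2}{N_n^4}I_n\le-cD_n+C\e
\]
when $n$ is large. The second-order term in \eqref{eq:gen} is $O((1+|y|^2)/N_n^2)$, and $|y|^2/N_n^2=(D_n/N_n)^{1/2}$. Since $\e\le C/N_n$, it follows that
\[
\cL_nV_n\le-cD_n+C/N_n .
\]
By hypothesis, $\e V_n(K_n(0))\to0$. Dynkin's formula and Step 1 show that $D_n$ is negligible, and hence so is $|y|/N_n=(D_n/N_n)^{1/4}$. Optional stopping also shows that $\sup_{t\le\sigma}\e V_n\to0$ in probability. Because $(\e|y|)^4\le C\e V_n$, both $\e|y|$ and $X_n-\e|w^\top K_n(\cdot/\e)|$ tend to $0$ in probability, uniformly up to $\sigma$.

\emph{Step 3: drift and variance.} The angular function $p(k)=|\zeta|^2\re(\overline\zeta\,w^\top A'k)/N^4$ has mean $\bar p$. By \eqref{eq:gen}, \eqref{eq:approx} and the formulas of Step 2, the drift of $X_n$ and the rate of its predictable quadratic variation are, respectively,
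\begin{equation}\label{eq:char}
\tfrac12b(k)+\eta(t)X_np(k)+\ell X_n^3\qquad\text{and}\qquad X_na(k),
\end{equation}
at $k=K_n(t/\e)$, up to errors $O(D_n+(1+|y|)/N_n+\e^{1/2})$. These errors are negligible, the expressions in \eqref{eq:char} are bounded, and the jumps of $X_n$ are $O(\e)$. Hence $X_n(\cdot\wedge\sigma)$ is tight and its limit points are continuous.

\emph{Step 4: averaging.} Let $h$ be one of $a$, $b$ and $p$, with corrector $u_h$. By Lemma~\ref{lem:corr} and \eqref{eq:approx},
\[
\cL_nu_h=\bar h-h+O\big((1+|y|)/N_n+\e^{1/2}\big).
\]
For bounded $k$ this uses only that $u_h$ and the rates are bounded. The martingale part of $u_h(K_n)$ has predictable quadratic variation at most $C/\e$ at time $\sigma/\e$. Multiplying Dynkin's formula by $\e$, we get
\[
\sup_{t\le\sigma}\Big|\int_0^t\big(h(K_n(s/\e))-\bar h\big)\,ds\Big|\to0\quad\text{in probability}.
\]
The same holds with a factor $X_n(s)$ or $\eta(s)X_n(s)$ in the integrand. Indeed, by Step 3 these factors are, with high probability, uniformly close to bounded step functions on a fixed fine partition. We may thus replace $a$, $b$ and $p$ by their means in the time integrals of \eqref{eq:char}. Theorem~\ref{thm:diff} gives $X_n\Rightarrow R$. Since $R$ does not explode, Step 2 yields both assertions as $\Lambda\to\infty$.
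\end{proof}

For a linear field with $\eta=0$, the process $4R/\bar a$ is a squared Bessel process of dimension
\[
\frac{2\bar b}{\bar a}=\frac{2(3+\chi)}{3-\chi}\in[1,4],
\]
and the threshold in Theorem~\ref{thm:rec} is dimension $2$. In the plane the dimension equals $2(2\omega^2+A_{11}^2)/(\omega^2+2A_{11}^2)$, which takes every value in $(1,4]$. For constant $\eta$ and $\ell<0$, the stationary density of \eqref{eq:sde} is proportional to
\[
r^{2\chi/(3-\chi)}\exp\Big(\frac{2\bar p\eta}{\bar a}\,r+\frac{2\ell}{3\bar a}\,r^3\Big),\qquad r>0.
\]
When $\chi<0$, this density is unbounded at zero amplitude on both sides of the bifurcation.

\section{Conclusion}
The two constructions of \cite{LSW} have the same mean-field limit, but they can behave very differently near equilibria. The sign process has fluctuations on the scale of the lattice at a sink, and it follows the mean-field trajectory for all time when the Jacobian is convergent. At the centers and Hopf points of Section~\ref{sec:center}, its behavior is governed by a Bessel dimension that depends on the position of the eigenvectors relative to the coordinate axes. We have not treated zero eigenvalues, or nonlinear fields at sinks whose Jacobian is neither convergent nor both divergent and irreducible.

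\appendix
\section{Auxiliary Lemmas}\label{app:lemmas}
The equivalence of the first two statements below is close to known results on products of projections \cite{KV,VEB}, and the boundedness of convergent products is due to Berger and Wang \cite{BW}. We give a complete proof of the form that we need.

\begin{lemma}\label{lem:matrix}
For an invertible matrix $A$, the following are equivalent.
\begin{enumerate}
\item[(i)] $A$ is convergent.
\item[(ii)] All $A_{ii}<0$, and \eqref{eq:B} holds for some compact convex neighborhood $B$ of $0$ and some $\delta>0$.
\item[(iii)] For some $\theta$, the linear chain has a finite closed set on which no component of $Ak$ vanishes.
\end{enumerate}
\end{lemma}
\begin{proof}
A finite word of indices is \emph{complete} if it contains every index. For a set $I$ of indices, let $\R^I$ be the span of $\{e_i:i\in I\}$. The maps $G_i$ with $i\in I$ preserve $\R^I$, and act on it as the Gauss--Seidel steps of the principal submatrix $A_{II}$.

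(ii)$\Rightarrow$(iii). Let $\rho\ge1/\delta$, $k\in\rho B$ and $(Ak)_i>0$. Then $k+e_i$ lies between $k$ and $G_ik+\rho\delta e_i$, and hence in $\rho B$. Downward jumps are similar. Take $\rho B\cap(\theta+\Z^d)$, with $\rho$ large and $\theta$ outside a countable union of hyperplanes.

(iii)$\Rightarrow$(ii). Let $S$ be the closed set. From $k\in S$, make repeated jumps in coordinate $i$. If $A_{ii}\ge0$, they never change direction, which is impossible. So $A_{ii}<0$, and $S$ contains points strictly on both sides of $G_ik$ on the line $k+\R e_i$. As $S$ is finite, there is $\delta>0$ with $G_ik+[-\delta,\delta]e_i\subset\conv S$ for all $i$ and $k\in S$. By convexity this extends to $k\in\conv S$. Then $B=\conv S-\conv S$ satisfies \eqref{eq:B}. It contains $0$, and hence all the points $\pm\delta e_i$.

(ii)$\Rightarrow$(i). All products preserve $B$, so they are uniformly bounded. Let $\Pi$ be the product along a complete word, and let $\Pi_i$ be the product of the steps after the last occurrence of $i$. Applying \eqref{eq:B} at these last occurrences gives
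\[
\Pi B+H[-\delta,\delta]^d\subset B,
\]
where $H$ has columns $\Pi_ie_i$. If the indices are ordered by last occurrence, $H$ is triangular with unit diagonal and bounded entries. Hence $H[-\delta,\delta]^d\supset\delta'B$, with $\delta'\in(0,1)$ independent of the word. Comparing support functions gives $\Pi B\subset(1-\delta')B$.

The same argument applies to $A_{II}$ and $B\cap\R^I$. In particular $A_{II}$ is invertible, since every step fixes its kernel. Given an infinite sequence of indices, let $I$ be the set of those that occur infinitely often. The iterates eventually stay in one translate of $\R^I$. This translate contains a unique point fixed by all $G_i$ with $i\in I$, and the contraction shows that the iterates converge to it.

(i)$\Rightarrow$(ii). We use induction on $d$, the case $d=1$ being clear. It suffices to show that the set reached from $0$ by the maps $x\mapsto G_ix+se_i$, with $|s|\le1$, is bounded. Its closed convex hull then serves as $B$, with $\delta=1$.

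Each $A_{II}$ is convergent. It is also invertible. Indeed, cycling through $I$ from any $x$ gives a limit $z\in x+\R^I$ with $(Az)_I=0$. So $(Ax)_I$ is in the range of $A_{II}$ for every $x$, and $A$ is onto. The induction hypothesis therefore applies to all proper principal submatrices.

Next, the products are bounded. Let $E$ be the invariant subspace of vectors with bounded orbit, on which the products are uniformly bounded. If $x\notin E$, the part of its orbit outside $E$ is unbounded. This is because every orbit point in $E$ arises from an orbit point outside $E$ by one step followed by a product acting on $E$. We could then concatenate words that carry $x$ to larger and larger points outside $E$, contradicting (i). So all products have norm at most some $M\ge1$.

Let $\Sigma$ be the closure of the set of products along complete words. We claim that, for some $m$, all products of $m$ elements of $\Sigma$ have norm at most $1/2$. Otherwise there are arbitrarily long products of norm greater than $1/2$, and their initial segments have norm at least $1/(2M)$. Compactness then gives $\Pi^{(1)},\Pi^{(2)},\ldots\in\Sigma$ with $\|\Pi^{(m)}\cdots\Pi^{(1)}\|\ge1/(2M)$ for all $m$. Replace each $\Pi^{(j)}$ by a product along a complete word within distance $2^{-j}/(4M^3)$. By telescoping, the new partial products have norm at least $1/(4M)$. But by (i) the images of any $x$ converge, and the limit solves $Az=0$ because every index occurs infinitely often. So these partial products tend to $0$, a contradiction.

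Finally, cut any word into successive shortest complete words and an incomplete remainder. Each piece is incomplete apart from at most its last letter. By linearity and the induction hypothesis, the perturbed maps along a piece send $x$ to $\Pi x+O(1)$, where $\Pi$ is the product along that piece. The claim now bounds the iterates from $0$ by a geometric series.
\end{proof}

The next two lemmas use the assumptions and notation of Section~\ref{sec:center}.

\begin{lemma}\label{lem:corr}
For each angular function $h$ there is a bounded function $u_h$, homogeneous of degree $0$ and with locally Lipschitz gradient away from $0$, such that
\[
\nabla u_h\cdot Ak=\bar h-h(k)+O(|y|/|k|).
\]
\end{lemma}
\begin{proof}
Let $U$ be a periodic solution of $\omega U'(\varphi)=\bar h-h(2\re(e^{\ii\varphi}v))$. Its derivative is Lipschitz. Let $\psi$ be a smooth function equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,1]$, and put $u_h=U(\varphi)\psi(Q^2/N^4)$. Where $Q^2/N^4\le1/4$, we have $\nabla u_h\cdot Ak=\bar h-h(k-y)$ and $h(k-y)=h(k)+O(|y|/|k|)$. Elsewhere $|y|\ge c|k|$, and all terms are bounded.
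\end{proof}

\begin{lemma}\label{lem:null}
Let $\theta\notin\Z^d$. The linear chain has no stationary distribution. For every $M$, it can reach a state with $|\zeta|^2>M(1+Q)$ from any initial state.
\end{lemma}
\begin{proof}
By \eqref{eq:gen},
\[
\cL|\zeta|^2=\sum_j|(Ak)_j||w_j|^2,\qquad \cL Q=-|y|^2+O(|k|).
\]
The first expression is comparable to $|k|$, which is bounded below on the lattice. It follows that $\ex|K(t)|^2\le C(1+t)^2$, and that $H(t)=\ex|\zeta(t)|^2$ is at least $ct$.

The function $\Phi=(1+|\zeta|^2)^{1/2}$ is constant along the linear flow and strictly convex in $\zeta$. Every jump changes $\zeta$, so $\cL\Phi>0$ at every state. Suppose that the chain starts from a positive recurrent state. It spends a positive fraction of time there, so $\ex\Phi(K(t))\ge ct$ for large $t$. However, $\Phi(K(t))/t$ tends to $0$ in probability and is bounded in $L^2$ for $t\ge1$. This contradiction proves the first assertion.

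We also have $\frac{d}{dt}\ex Q\le-c\,\ex Q+CH'$, so $\int_0^t\ex Q\,ds\le C(1+H(t))$. If all reachable states satisfied $|\zeta|^2\le M(1+Q)$, we would get $\int_0^tH\,ds\le CH(t)$ for $t\ge1$. Then $\int_0^tH\,ds$ would grow exponentially, contradicting $H(t)\le C(1+t)^2$.
\end{proof}

\section{Classical Results}\label{app:classical}
For almost sure statements, the processes $Z_n$ are constructed as time changes of one family of independent Poisson processes.

\begin{theorem}[{\cite[Theorem 11.2.1]{EK}, \cite[Theorem 2.1]{LSW}}]\label{thm:kurtz}
If a realization satisfies $Z_n(0)\to Z(0)$, then $\sup_{t\le T}|Z_n(t)-Z(t)|\to0$ almost surely for every finite $T$.
\end{theorem}

\begin{theorem}[Amemiya--And\^o \cite{AA}]\label{thm:AA}
Let $G_1,\dots,G_d$ be orthogonal projections in a finite-dimensional inner product space. Then $G_{i_m}\cdots G_{i_1}x$ converges for every $x$ and every sequence of indices.
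\end{theorem}

\begin{theorem}[Poincar\'e normal form; see {\cite[Sections 3.3--3.4]{GH}}]\label{thm:nf}
Let $F$ be smooth, with $F(x^*)=0$ and $DF(x^*)=A$ as in Section~\ref{sec:center}. There are a complex polynomial $\hat\zeta(x)=w^\top x+O(|x|^2)$ of degree at most $3$ and a number $c_1\in\mathbb C$ such that
\[
F(x^*+x)\cdot\nabla\hat\zeta(x)=\big(\ii\omega+c_1|\hat\zeta(x)|^2\big)\hat\zeta(x)+O(|x|^4).
\]
\end{theorem}

No stable variables appear on the right. The reason is that the operator $f\mapsto Ax\cdot\nabla f-\ii\omega f$ is invertible on quadratic forms, while on cubic forms it has a simple zero eigenvalue with eigenvector $|w^\top x|^2w^\top x$.

The last result is \cite[Theorem 7.4.1]{EK}, with time added as a coordinate. The required well-posedness of \eqref{eq:sde} follows from the theorem of Yamada and Watanabe \cite{YW}, with explosion excluded by $\ell\le0$.

\begin{theorem}\label{thm:diff}
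Let $\ell\le0$. Let $X_n=X_n(0)+B_n+M_n$ be nonnegative processes with $X_n(0)\to R(0)$, where $M_n$ is a locally square integrable martingale, and $B_n$ and $\langle M_n\rangle$ are adapted and absolutely continuous. For each $T$ and each large $\Lambda$, let $\sigma$ be the minimum of $T$ and the first time that $X_n\ge\Lambda$. Suppose that the jumps of $X_n$ up to $\sigma$ are bounded by constants tending to $0$, and that
\[
B_n(t)-\int_0^t\Big(\frac{\bar b}2+\bar p\,\eta X_n+\ell X_n^3\Big)ds\qquad\text{and}\qquad\langle M_n\rangle(t)-\int_0^t\bar aX_n\,ds
\]
tend to $0$ in probability, uniformly for $t\le\sigma$. Then $X_n$ converges in distribution to the solution $R$ of \eqref{eq:sde}.
\end{theorem}

\end{document}
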